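\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\dd}{\textup{d}}
\DeclareMathOperator{\KL}{KL}

\title[A Short Proof of a Structured Risk Certificate]{A Short Proof of the PAC-Bayesian Risk Certificate for Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A single structured example, such as a segmented image, carries many dependent labels. Boll and Schn\"orr stated a PAC-Bayesian risk certificate which profits from their number when the data are a triangular transport of independent noise. We give a self-contained proof of about one page. It integrates out the noise one variable at a time, and needs no conditional distributions of coordinates, Wasserstein matrices or union bound. The printed statement requires a correction: we show that it is false unless its oscillation vector is rescaled and, for general sets of bad inputs, its stability conditions are imposed on more pairs of points. We prove the corrected statement with the original constant and the full confidence range, as a consequence of a sharper bound.
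\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}

\subsection{Overview}
In \textit{structured prediction}, each of $m$ training examples consists of $d$ labeled components, for instance the pixels of an image. A learning theory which only counts examples gives a generalization gap of order $m^{-1/2}$. If the components depend weakly on each other, one expects the order $(md)^{-1/2}$, which is informative even for $m=1$.

Boll and Schn\"orr \cite[Theorem~7]{BS23} formulate such a guarantee for data obtained from a product measure by a \textit{Knothe-Rosenblatt (KR) rearrangement}. Their bound is \textit{PAC-Bayesian} \cite{McA99}: it holds simultaneously for all randomized predictors, each of which pays its relative entropy to a fixed prior. Dependence enters through a triangular matrix which records how the transport propagates a change in one component to later ones.

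Their proof translates this assumption on the transport into a property of conditional distributions, and then applies concentration theory for dependent variables. We show that the translation can be skipped. The loss is already a function of \textit{independent} reference variables, and the assumption directly bounds the ranges of its partial integrals.

\subsection{Related Work}\label{sec:related}
PAC-Bayesian bounds which decay in both $m$ and $d$ and tolerate a set of bad inputs are due to London, Huang and Getoor \cite{LHG16}. The proof in \cite{BS23} combines their construction with the Wasserstein matrix method of Kontorovich and Raginsky \cite{KR17}. It has five stages:
\begin{enumerate}[(1)]
\item conditional distributions are represented by transport, following \cite{MMPS16};
\item these distributions are coupled;
\item the couplings yield Wasserstein matrices for a family of Markov kernels;
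\item a concentration theorem turns these matrices into a bound on the moment-generating function (MGF);
\item after a change of measure, a free parameter is tuned by a union bound over an infinite grid.
\end{enumerate}

A shorter substitute for stage (5) is known. Averaging an MGF bound over a Gaussian parameter controls the exponential moment of the \textit{square} \cite[Theorem~2.6]{Wai19}. Hellstr\"om and Durisi \cite{HD20} derive PAC-Bayesian bounds from this fact. Zitouni et al.\ \cite{ZHA26} do so for Markov chains, using Paulin's concentration inequality \cite{Pau15}, and reach the same term $\log(\sqrt2/\delta)$ as we do. We adopt this step and claim no novelty for it. We know of no second published proof of the certificate. The shortest one we can assemble from the literature consists of stages (1)--(4) followed by this substitute.

Our simplification beyond that concerns stages (1)--(4). Iterating Hoeffding's lemma \cite{Hoe63} along partial integrals is the classical method of bounded differences \cite{McD89}, and martingale arguments for processes driven by independent noise appear in \cite{DF14}. Variance proxies of the form ``triangular matrix times oscillation vector'' occur in \cite{CCKR07, KR17} and recently in \cite{Li26}. The idea of comparing two outputs of the transport under shared future noise is taken from \cite{BS23}.

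\subsection{Contribution, Organization}
Our results are as follows.
\begin{itemize}
\item We replace stages (1)--(4) by a single estimate in reference coordinates, inequality \eqref{eq:range}, followed by Hoeffding's lemma. The resulting proof invokes no result of \cite{BS23} and no concentration theorem for dependent data.
\item We obtain a sharper certificate, valid at every confidence level. The transport need not be monotone or invertible.
\item We show that \cite[Theorem~7]{BS23} is \textit{false as printed}, so that only a corrected version can be proved. Each correction we make is justified by a counterexample. If there are no bad inputs, the only correction is that the oscillation vector must refer to the summed loss instead of the averaged loss.
\end{itemize}

\paragraph{Organization}
Sections~\ref{sec:risk} and~\ref{sec:transport} introduce the assumptions on the loss and on the data. Section~\ref{sec:certificate} states the certificate, and Section~\ref{sec:bad_set} compares it with the printed version. Sections~\ref{sec:limitations} and~\ref{sec:conclusion} discuss limitations and conclude. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:lemma}, and the counterexamples are in Appendix~\ref{app:examples}.

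\paragraph{Basic Notation}
We write $[d]=\{1,\dots,d\}$ and call $z^{[i]}=(z_1,\dots,z_i)$ a \textit{prefix} of $z$. The image of a measure $\nu$ under a map $S$ is $S_\sharp\nu$. Integration over zero variables means evaluation. All sets and maps are assumed measurable, jointly so if there are several arguments. Logarithms are natural.

\section{Risk and Stability of the Loss}\label{sec:risk}

Let $\mc Z=\mc X\times\mc Y$ carry a metric $\rho$ of finite diameter $\|\rho\|$, and let $\mu$ be a probability measure on $\mc Z^d$. A hypothesis $h\in\mc H$ maps $\mc X^d$ to $\mc Y^d$. Given a pointwise loss $\ell$ with values in $[0,1]$, its loss on $z=(x,y)$ is
\begin{equation}
L(h,z)=\frac1d\sum_{i\in[d]}\ell(h(x)_i,y_i)\in[0,1].
\end{equation}
For a sample $\mc D_m=(Z^{(k)})_{k\in[m]}$, the \textit{risk} and the \textit{empirical risk} are
\begin{equation}
\mc R(h)=\EE_{Z\sim\mu}L(h,Z),\qquad
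\mc R_m(h,\mc D_m)=\frac1m\sum_{k\in[m]}L(h,Z^{(k)}).
\end{equation}
Their averages over $h\sim\zeta$ are denoted by $\mc R(\zeta)$ and $\mc R_m(\zeta,\mc D_m)$.

We fix a set $\mc B\subseteq\mc Z^d$ of \textit{bad inputs} with $\mu(\mc B)<1$. Points of its complement $\mc B^c$ are called \textit{good}. As in \cite{BS23}, training examples are drawn independently from the conditioned measure $\ol\mu=\mu|\mc B^c$, whereas risk refers to $\mu$.

\begin{definition}[\textbf{Stable loss}]\label{def:loss}
The loss is stable with oscillation vector $\wt\delta\in\R^d_{\ge0}$ if, for all $h\in\mc H$ and all good $v,z$,
\begin{equation}\label{eq:loss_stability}
|L(h,v)-L(h,z)|\le\frac1d\sum_{j\in[d]}\wt\delta_j\,\rho(v_j,z_j).
\end{equation}
\end{definition}

This is the inequality through which oscillations enter the proof of \cite[Proposition~6]{BS23}. Lipschitz conditions on a good set are also used in \cite{Com15}.

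\section{Stability of Triangular Transport}\label{sec:transport}

Let $\nu^d$ be a product probability measure on $\mc Z^d$. A map $S\colon\mc Z^d\to\mc Z^d$ is \textit{triangular} if each component $S_j(u)$ depends only on $u^{[j]}$. KR rearrangements are the triangular maps for which $S_j$ is increasing in $u_j$. We work with any triangular $S$ such that $S_\sharp\nu^d=\ol\mu$.

The data model of \cite{BS23} supplies such a map. There, $T$ and $\wh T$ are KR rearrangements with $T_\sharp\nu^d=\mu$ and $\wh T_\sharp\nu^d=\nu^d|T^{-1}(\mc B^c)$. Their composition $S=T\circ\wh T$ is triangular, and for every set $E$,
\begin{equation}
S_\sharp\nu^d(E)=\frac{\nu^d(T^{-1}(E\cap\mc B^c))}{\nu^d(T^{-1}(\mc B^c))}=\ol\mu(E).
\end{equation}

\begin{definition}[\textbf{Stable transport}]\label{def:transport}
A triangular map $S$ is stable with constants $L_{ij}\ge0$ if
\begin{equation}\label{eq:transport_stability}
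\EE_{\tau\sim\nu^{d-i}}\,\rho\big(S_j(u^{[i]},\tau),S_j(t^{[i]},\tau)\big)\le L_{ij}\,\rho\big(S_i(u),S_i(t)\big)
\end{equation}
whenever $i<j$, $u^{[i-1]}=t^{[i-1]}$, and $S(u),S(t)$ are good. Its dependency matrix $D\in\R^{d\times d}$ has entries
\begin{equation}\label{eq:D}
D_{ij}=\begin{cases}0&\text{if }j<i,\\ 1&\text{if }j=i,\\ L_{ij}&\text{if }j>i.\end{cases}
\end{equation}
\end{definition}

Thus row $i$ of $D$ bounds the average response of all components to a change of the $i$-th reference variable.

\section{The Risk Certificate}\label{sec:certificate}

The argument has two ingredients:
\begin{enumerate}[(1)]
\item an MGF bound computed under the reference measure (Proposition~\ref{prop:mgf});
\item a change of measure for the squared generalization gap (Theorem~\ref{thm:main}).
\end{enumerate}
Throughout this section, the loss is stable with oscillation vector $\wt\delta$, and $S$ is a stable triangular map with $S_\sharp\nu^d=\ol\mu$ and dependency matrix $D$. We abbreviate
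\begin{equation}\label{eq:c}
c=\frac{\|\rho\|}{d}D\wt\delta\in\R^d,\qquad C=\|c\|_2 .
\end{equation}

\begin{proposition}[\textbf{MGF bound in reference coordinates}]\label{prop:mgf}
For all $h\in\mc H$ and $\lambda\in\R$,
\begin{equation}\label{eq:mgf}
\EE_{Z\sim\ol\mu}\exp\big(\lambda(L(h,Z)-\EE_{\ol\mu}L(h,\cdot))\big)\le\exp(\lambda^2C^2/8).
\end{equation}
\end{proposition}

The reason is that $L(h,S(u))$, once averaged over $u_{i+1},\dots,u_d$, varies by at most $c_i$ as a function of $u_i$. Appendix~\ref{app:proofs} contains the full proof, followed by the proof of the main result.

\begin{theorem}[\textbf{Risk certificate for stable triangular transport}]\label{thm:main}
Under the assumptions of this section, let $\mu(\mc B)\le\xi$, let $\pi$ be a prior on $\mc H$ and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mc D_m\sim\ol\mu^{\,m}$, every posterior $\zeta$ on $\mc H$ satisfies
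\begin{equation}\label{eq:sharp}
\mc R(\zeta)\le\mc R_m(\zeta,\mc D_m)+\frac{\|\rho\|}{d}\|D\wt\delta\|_2\sqrt{\frac{\log\frac{\sqrt2}{\delta}+\KL[\zeta:\pi]}{m}}+\xi .
\end{equation}
If $\delta\le1/\sqrt2$, then on the same event every $\zeta$ satisfies
\begin{equation}\label{eq:certificate}
\mc R(\zeta)\le\mc R_m(\zeta,\mc D_m)+2\frac{\|\rho\|}{d}\|D\wt\delta\|_2\sqrt{\frac{\log\frac1\delta+\KL[\zeta:\pi]}{2m}}+\xi .
\end{equation}
\end{theorem}

Inequality \eqref{eq:certificate} is the certificate of \cite{BS23}. It is stated there for $\delta<\exp(-e^{-1})\approx0.692$, and this range is covered because $1/\sqrt2\approx0.707$. The square-root term in \eqref{eq:sharp} is smaller by a factor which tends to $\sqrt2$ as the relative entropy grows. If $\|\rho\|$, the entries of $\wt\delta$ and the row sums of $D$ are bounded independently of $d$, then $C=\mc O(d^{-1/2})$, which gives the rate $(md)^{-1/2}$.

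Both routes described in Section~\ref{sec:related} iterate Hoeffding's lemma inside their concentration theorem, and so do we. The saving lies in what precedes the iteration. Those routes fix a prefix of the \textit{data}. They must therefore invert the transport, identify the conditional law of the remaining coordinates, couple two such laws and convert the coupling into a bound on martingale increments. We fix a prefix of the \textit{noise}. This leaves the law of the remaining noise unchanged, so the two quantities to be compared are integrals against one product measure and can simply be subtracted.

\section{Normalization and the Bad Set}\label{sec:bad_set}

We now describe exactly how Theorem~\ref{thm:main} differs from the printed statement. Call two good points \textit{$i$-neighbors} if they differ in coordinate $i$ and in no other. Put
\begin{equation}\label{eq:omega}
\omega_i=\sup_{h\in\mc H}\ \sup_{v,z\ i\text{-neighbors}}\frac{|L(h,v)-L(h,z)|}{\rho(v_i,z_i)},
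\end{equation}
with $\sup\emptyset=0$, and suppose that these numbers are finite. In \cite{BS23}, every prefix $v^{[i]}$ of a good point is taken to have a unique preimage $\wh v^{[i]}$ under $(S_1,\dots,S_i)$, and the assumption on the transport is
\begin{equation}\label{eq:neighbor_stability}
\EE_{\tau\sim\nu^{d-i}}\,\rho\big(S_j(\wh v^{[i]},\tau),S_j(\wh z^{[i]},\tau)\big)\le L_{ij}\,\rho(v_i,z_i)
\end{equation}
for $i<j$ and all $i$-neighbors $v,z$. The printed theorem asserts \eqref{eq:certificate} under \eqref{eq:neighbor_stability} with $\wt\delta=\omega$.

There are two differences. First, restricting \eqref{eq:loss_stability} to neighbors gives $\wt\delta=d\omega$, the oscillation vector of the summed loss $dL$. This is the scale used in the discussion of rates in \cite[Section~4]{BS23}, where the entries of $\wt\delta$ are constants independent of $d$. Second, our two conditions also concern good points which are not neighbors. For many good sets, the second difference disappears.

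\begin{proposition}[\textbf{When neighbors suffice}]\label{prop:neighbors}
Suppose that any two good points are joined by a chain of neighbors in which no coordinate is changed twice. Then \eqref{eq:loss_stability} holds with $\wt\delta=d\omega$, and \eqref{eq:neighbor_stability} implies \eqref{eq:transport_stability} with the same constants.
\end{proposition}

This applies if $\mc B=\emptyset$, and more generally if $\mc B^c$ is a product set. For totally ordered $\mc Z$, it also applies if $\mc B^c$ is closed under decreasing coordinates, because one can pass through the coordinatewise minimum. In these cases Theorem~\ref{thm:main} gives the certificate under the hypotheses of \cite{BS23}, with only the normalization corrected. In general, none of the corrections can be omitted.

\begin{proposition}[\textbf{Each correction is needed}]\label{prop:counter}
Let $m=1$, $\delta<1/2$ and let $d$ be sufficiently large. In each of the following settings, there is an example with a KR rearrangement $S$, a single hypothesis and $\xi=0$ in which \eqref{eq:certificate} fails with probability greater than $\delta$.
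\begin{enumerate}[(a)]
\item There are no bad inputs, \eqref{eq:transport_stability} and \eqref{eq:neighbor_stability} hold, and $\wt\delta=\omega$.
\item Conditions \eqref{eq:transport_stability} and \eqref{eq:neighbor_stability} hold, and $\wt\delta=d\omega$.
\item Conditions \eqref{eq:loss_stability} and \eqref{eq:neighbor_stability} hold, with $\wt\delta=d\omega$.
\end{enumerate}
\end{proposition}

The examples are given in Appendix~\ref{app:examples}. Failure (a) originates in the proof of \cite[Proposition~6]{BS23}, where the change of a function is bounded by the average of its coordinatewise changes instead of their sum. Failures (b) and (c) occur because conditions on neighbors say nothing about two parts of the good set which no chain connects.

\section{Limitations}\label{sec:limitations}

Theorem~\ref{thm:main} is a corrected version of \cite[Theorem~7]{BS23}; by Proposition~\ref{prop:counter}, the literal version has no proof. Our contribution lies in the shorter route and in the corrected statement, while the individual tools are classical. Evaluating the certificate still requires knowledge of the transport and of the constants $L_{ij}$, and we do not address their estimation from data. Moreover, if a bad set is chosen in order to lower these constants, one must either verify the chain condition of Proposition~\ref{prop:neighbors} or check \eqref{eq:loss_stability} and \eqref{eq:transport_stability} directly.

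\section{Conclusion}\label{sec:conclusion}

When structured data are a stable triangular image of independent noise, concentration can be established on the noise itself. One range estimate, Hoeffding's lemma and a Gaussian average then lead to the corrected certificate of Boll and Schn\"orr, with a smaller leading constant and for all confidence levels.

\appendix

\section{Full Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
For $0\le i\le d$ and $w\in\mc Z^i$, define the partial integral
\begin{equation}
f_i(w)=\EE_{\tau\sim\nu^{d-i}}L(h,S(w,\tau)).
\end{equation}
Then $f_0=\EE_{\ol\mu}L(h,\cdot)$, $f_d=L(h,S(\cdot))$ and $f_{i-1}(w)=\EE_{s\sim\nu}f_i(w,s)$.

Fix $i\in[d]$. The output of $S$ is almost surely good. By Fubini's theorem, for almost every $w\in\mc Z^{i-1}$ there is thus a set of values $s$ of full $\nu$-measure such that $S(w,s,\tau)$ is good for almost every $\tau$. Take two such values $s,s'$ and put $v=S(w,s,\tau)$, $z=S(w,s',\tau)$. Then
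\[
\EE_\tau\,\rho(v_j,z_j)\le\|\rho\|D_{ij}\qquad\text{for all }j\in[d].
\]
Indeed, this holds for $j<i$ by triangularity, for $j=i$ by the definition of $\|\rho\|$, and for $j>i$ by \eqref{eq:transport_stability}. Averaging \eqref{eq:loss_stability} over $\tau$ therefore gives
\begin{equation}\label{eq:range}
|f_i(w,s)-f_i(w,s')|\le\frac1d\sum_{j\in[d]}\wt\delta_j\,\EE_\tau\,\rho(v_j,z_j)\le c_i .
\end{equation}
So $f_i(w,\cdot)$ lies almost surely in an interval of length $c_i$, and Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) yields
\begin{equation}
\EE_{s\sim\nu}\,e^{\lambda f_i(w,s)}\le e^{\lambda^2c_i^2/8}\,e^{\lambda f_{i-1}(w)}.
\end{equation}
Integrating over $w$ and chaining these inequalities for $i=d,\dots,1$, we obtain $\EE_{\nu^d}\,e^{\lambda f_d}\le e^{\lambda^2C^2/8}e^{\lambda f_0}$. Since $S_\sharp\nu^d=\ol\mu$, this is \eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
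Put $\Delta(h)=\EE_{\ol\mu}L(h,\cdot)-\mc R_m(h,\mc D_m)$. From $0\le L\le1$ we get $\mc R(h)\le\EE_{\ol\mu}L(h,\cdot)+\mu(\mc B)$, and hence
\begin{equation}\label{eq:gap}
\mc R(\zeta)-\mc R_m(\zeta,\mc D_m)\le\EE_\zeta\Delta+\xi .
\end{equation}
If $C=0$, then $\|\rho\|\wt\delta=0$, so every $L(h,\cdot)$ is constant on $\mc B^c$ and $\Delta\equiv0$ for all good samples. We may thus assume $C>0$.

The $m$ examples are independent, so Proposition~\ref{prop:mgf} with parameter $-\lambda/m$ gives $\EE_{\mc D_m}e^{\lambda\Delta(h)}\le e^{\lambda^2C^2/(8m)}$ for all $\lambda\in\R$. Substitute $\lambda=g\sqrt{2m}/C$ and average over a standard normal variable $g$. Because $\EE_g e^{gx}=e^{x^2/2}$, Tonelli's theorem shows that for every $h$,
\begin{equation}\label{eq:square}
\EE_{\mc D_m}\,e^{m\Delta(h)^2/C^2}\le\EE_g\,e^{g^2/4}=\sqrt2 .
\end{equation}
Now average over $h\sim\pi$ and apply Markov's inequality. With probability at least $1-\delta$,
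\begin{equation}\label{eq:event}
\EE_\pi\,e^{m\Delta^2/C^2}\le\sqrt2/\delta .
\end{equation}

This event does not involve a posterior. Suppose it occurs, and let $\zeta$ be any posterior with $\KL[\zeta:\pi]<\infty$; for the others there is nothing to prove. With $p=\dd\zeta/\dd\pi$, two applications of Jensen's inequality give the Donsker-Varadhan change of measure
\begin{equation}
\begin{split}
\frac{m}{C^2}(\EE_\zeta\Delta)^2-\KL[\zeta:\pi]
&\le\EE_\zeta\log\frac{e^{m\Delta^2/C^2}}{p}\\
&\le\log\EE_\pi\,e^{m\Delta^2/C^2}\le\log\frac{\sqrt2}{\delta}.
\end{split}
\end{equation}
Together with \eqref{eq:gap}, this proves \eqref{eq:sharp}. If $\delta\le1/\sqrt2$, then $\log\frac{\sqrt2}\delta\le2\log\frac1\delta$, and \eqref{eq:certificate} follows because $\KL[\zeta:\pi]\ge0$.
\end{proof}

The next proof serves only the comparison in Section~\ref{sec:bad_set}.

\begin{proof}[Proof of Proposition~\ref{prop:neighbors}]
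A chain from $v$ to $z$ which changes no coordinate twice has exactly one step for each $j$ with $v_j\ne z_j$, and no other steps. That step replaces $v_j$ by $z_j$ and changes the loss by at most $\omega_j\rho(v_j,z_j)$. Summation gives \eqref{eq:loss_stability} with $\wt\delta=d\omega$.

Let $u,t$ and $i<j$ be as in Definition~\ref{def:transport}, and put $v=S(u)$, $z=S(t)$. Then $v^{[i-1]}=z^{[i-1]}$, and uniqueness of preimages gives $\wh v^{[i]}=u^{[i]}$ and $\wh z^{[i]}=t^{[i]}$. If $v_i=z_i$, these preimages coincide and \eqref{eq:transport_stability} is trivial. Otherwise, consider the step of a chain from $v$ to $z$ which changes coordinate $i$. Its endpoints are $i$-neighbors with prefixes $v^{[i]}$ and $z^{[i]}$. For this pair, \eqref{eq:neighbor_stability} is precisely \eqref{eq:transport_stability}.
\end{proof}

\section{An Additional Lemma}\label{app:lemma}

For completeness, we include Hoeffding's lemma with its standard proof.

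\begin{lemma}[\textbf{Hoeffding \cite{Hoe63}}]\label{lem:hoeffding}
If a random variable $X$ lies almost surely in an interval of length $a$, then $\EE e^{\lambda X}\le e^{\lambda\EE X+\lambda^2a^2/8}$ for all $\lambda\in\R$.
\end{lemma}
\begin{proof}
The function $\psi(\lambda)=\log\EE e^{\lambda X}$ satisfies $\psi(0)=0$ and $\psi'(0)=\EE X$. Its second derivative is the variance of $X$ under the probability measure with density $e^{\lambda X-\psi(\lambda)}$. This variance is at most $a^2/4$, since $X$ stays within $a/2$ of the midpoint of the interval. Taylor's formula gives the claim.
\end{proof}

\section{Toy Counterexamples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\mc X$ be a single point and $\mc Y=[0,1)$. Identify $\mc Z$ with $[0,1)$, equipped with the usual distance and the uniform measure $\nu$, so that $\|\rho\|=1$. Let $\mc H$ consist of the predictor $h\equiv0$. Then the relative entropy vanishes, and for $m=1$ and $\xi=0$ inequality \eqref{eq:certificate} reads
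\begin{equation}\label{eq:toy}
\mc R(h)-L(h,Z)\le\frac{\|D\wt\delta\|_2}{d}\sqrt{2\log\tfrac1\delta}.
\end{equation}

(a) Take $\mu=\nu^d$, $\mc B=\emptyset$, $S=\mathrm{id}$ and $\ell(y,y')=|y-y'|$. Both transport conditions hold with $D=I$. We have $L(h,z)=\frac1d\sum_iz_i$, $\mc R(h)=\frac12$ and $\omega_i=1/d$. For $\wt\delta=\omega$, inequality \eqref{eq:toy} becomes
\[
\sqrt d\,\Big(\frac12-\frac1d\sum_{i\in[d]}Z_i\Big)\le\frac1d\sqrt{2\log\tfrac1\delta}.
\]
As $d\to\infty$, the left side converges in law to a centered normal variable of variance $1/12$, and the right side tends to zero. The probability of failure therefore tends to $1/2>\delta$.

For the other two parts, let $d\ge2$ and let $\mu$ be uniform on the union of two cubes
\[
\mc B^c=[0,\tfrac13)^d\cup[\tfrac23,1)^d .
\]
Then $\mu(\mc B)=0$ and $\ol\mu=\mu$. With $b=\lfloor2u_1\rfloor\in\{0,1\}$, the KR rearrangement is
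\[
S_1(u)=\frac{2u_1+b}{3},\qquad S_j(u)=\frac{u_j+2b}{3}\quad(j\ge2).
\]
Every prefix of a good point has a unique preimage. Points in different cubes differ in all coordinates, so neighbors always lie in the same cube.

(b) Take $\ell(y,y')=\min\{1,\max\{0,3|y-y'|-1\}\}$. The loss equals $0$ on the lower cube and $1$ on the upper cube. Hence $\omega=0$ and $\mc R(h)=\frac12$. The left side of \eqref{eq:transport_stability} vanishes unless $i=1$ and $S(u),S(t)$ lie in different cubes. In that case it equals $\frac23$, while $|S_1(u)-S_1(t)|\ge\frac13$. Both transport conditions thus hold with $L_{1j}=2$ and $L_{ij}=0$ for $i\ge2$. The right side of \eqref{eq:toy} is zero, but the left side equals $\frac12$ on the lower cube, which has probability $\frac12$. No rescaling of $\omega$ changes this conclusion.

(c) Take $\ell(y,y')=|y-y'|$. Then \eqref{eq:loss_stability} holds with $\wt\delta=d\omega=(1,\dots,1)$, and $\mc R(h)=\frac12$. Neighbors share the value of $b$, so \eqref{eq:neighbor_stability} holds with $D=I$. The right side of \eqref{eq:toy} is then $\sqrt{2\log(1/\delta)/d}$, while the left side exceeds $\frac16$ on the lower cube. For $d\ge72\log\frac1\delta$, the inequality fails with probability at least $\frac12$.
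\end{proof}

\end{document}
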